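# Polylogarithmically Many Mesh Nodes Determine a Deep Meshless Latent Dynamics Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meshless Latent Dynamics Models (LDMs) can be evaluated anywhere in the domain, although they are fitted only at the nodes of a mesh. We ask how many nodes are needed for the nodal values to determine the whole field.

We answer this question for $\tanh$ decoders with $D$ coordinate features and $L$ hidden layers of width $N$. The first layer may be conditioned in any way, provided that each of its neurons responds to the physical parameter, and the later layers are at most weakly conditioned. As $N\to\infty$, the optimal number of nodes lies between $(D-o(1))(\log_2N)^L$ and $(2D+4+o(1))(\log_2N)^L$. The upper bound holds for almost every mesh, whatever the latent dimension and the size of the dynamics network. For $L\ge2$, parameter counting gives a bound that is quadratic in $N$.

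At least a power of $N$ is needed on Cartesian meshes, when the first layer is not conditioned, and when the second layer is purely conditioned. These results concern exact values. For a fixed architecture, they imply a Hölder off-grid error bound with no mesh-size term, whose constants are not explicit.

## 1. Introduction

Reduced order models of parameterized Partial Differential Equations (PDEs) are usually learned from snapshots stored on a mesh. A mesh-based decoder returns one value per node, so these snapshots constrain all of its outputs. A meshless decoder returns a function of the spatial coordinate, and the training loss sees only finitely many of its values. Super-resolution and spatial subsampling both rely on these values controlling the others.

Tomada, Pichi and Rozza [17] describe meshless LDMs as neural fields conditioned on a latent state, and classify them by weak, strong and pure conditioning. They bound the off-grid error by
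$$\varepsilon_{\rm grid}+Ch_{\max},\tag{1}$$
where $\varepsilon_{\rm grid}$ is the nodal error and $h_{\max}$ is the fill distance of the mesh [17, Remark 3.5]. This estimate treats each snapshot separately, and it does not vanish when the nodal fit is exact.

However, each node is observed for a whole range of parameters, and all snapshots are produced by the same weights. This suggests a question: *how many mesh nodes determine a meshless LDM, when both its decoder and its latent dynamics are unknown?*

In this work, we show that the answer has order $D(\log N)^L$. The depth of the decoder sets the exponent, while the latent dimension and the dynamics network play no role. Our upper and lower bounds are asymptotically within a factor $2+4/D$ of each other at every depth. We also show that the answer depends on where and how the decoder is conditioned. In particular, weak conditioning of the later layers leaves it unchanged, whereas pure conditioning of the second layer raises it above $N$.

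Section 2 states the problem and Section 3 presents the results. Section 4 constructs the examples behind the lower bounds, and Section 5 discusses limitations. The remaining proofs are in the appendices.

### 1.1. Related works

A $\tanh$ network is determined, up to its natural symmetries, by its *entire* input–output map. This was proved by Sussmann [16] for one hidden layer, by Fefferman [4] for generic deep networks, and by Vlačić and Bölcskei [19] in general. We borrow their use of analytic continuation, but we observe the network only on finitely many slices $\{x=x_i\}$.

For finite data, Sontag [15] proved that $2P+1$ generic experiments suffice for an analytic family with $P$ parameters. See [1] for extensions and [8] for a recent treatment of $\tanh$ networks. To our knowledge, this gives the best previously available bound for our problem. Here $P$ is at least $(L-1)N^2$, and it also counts the weights of the dynamics network. Replacing spatial sensors by temporal histories has been studied through observability and delay embeddings [13, 18]. The term *determining nodes* comes from the study of dissipative PDEs [5].

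For one hidden layer, our question is essentially one of discrete tomography. Matoušek, Přívětivý and Škovroň [11] showed that $O(\log M\log\log M)$ generic projections determine every planar set of $M$ points, and that order $\log M$ are needed. Higher-dimensional bounds and small cases appear in [3, 10]. The first level of our lower bound is the construction used in these works. The first step of our upper bound is a counting estimate of the same kind, for analytic features and without the factor $\log\log M$, which we prove in Lemma A.3. Our main contribution is the law for arbitrary depth, with unknown latent dynamics and conditioning in several layers.

## 2. Latent Dynamics Models and determining meshes

### 2.1. Latent dynamics and conditioning

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let the parameter set $\mathbb P\subset\mathbb R^{d_\mu}$ be compact with nonempty interior. We consider scalar fields, since vector fields can be treated componentwise.

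**Definition 2.1 (Elementary map).** A map between Euclidean spaces is *elementary* if it is a finite composition of maps, each of which either is the restriction of an entire map or applies $\tanh$ to one coordinate.

Polynomial maps and $\tanh$ networks of any size are elementary. As in [17], the latent state is advanced by the explicit Euler method,
$$s^{j+1}(\mu)=s^j(\mu)+\Delta t\,\mathcal{NN}_{\rm dyn}\big(s^j(\mu)\,\big|\,t_j,\mu\big)\in\mathbb R^n .$$
We assume that $s^0$ and $\mathcal{NN}_{\rm dyn}$ are elementary. We fix a time step and write $s(\mu)$ for the latent state at that step. The map $\mu\mapsto s(\mu)$ is then elementary, as it would be for any explicit Runge–Kutta method.

Let $\gamma:\mathbb R^d\to\mathbb R^D$, $D\ge1$, be a real-analytic feature map such that $1,\gamma_1,\dots,\gamma_D$ are linearly independent, and let $\mathcal G$ be their span. Examples are $\gamma(x)=x$ and Fourier features. The decoder is
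$$h^{(0)}=\gamma(x),\qquad h^{(l)}=\tanh z^{(l)},\qquad z^{(l)}=W^{(l)}(s)\,h^{(l-1)}+b^{(l)}(s),\tag{2}$$
with scalar output $\mathcal{NN}_{\rm dec}(x\,|\,s)=z^{(L+1)}$. The maps $W^{(l)}$ and $b^{(l)}$ are elementary, and the components of $z^{(l)}$ are called *preactivations*.

Following [17], a layer is *weakly* conditioned if $s$ enters only through its bias. It is *strongly* conditioned if $s$ may also rescale the rows of a fixed weight matrix, and *purely* conditioned if the whole matrix may depend on $s$. The resulting *model* is the real-analytic function
$$u(x;\mu)=\mathcal{NN}_{\rm dec}(x\,|\,s(\mu)).$$

### 2.2. Formal problem statement

**Definition 2.2 (Model class).** The class $\mathcal M(N,L)$ consists of all models with $L$ hidden decoder layers of width at most $N$ such that:

1. no first-layer preactivation, as a function of $(x,\mu)$, is independent of $\mu$;
2. the layers $l\ge2$ are weakly conditioned or not conditioned.

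The first layer may be weakly, strongly or purely conditioned. The latent dimension and the dynamics network are arbitrary, and may differ between models. The class contains the $\tanh$ Latent Dynamics Networks (LDNets) [12] whose first-layer neurons all respond to $\mu$.

**Definition 2.3 (Determining mesh).** A mesh $X=(x_1,\dots,x_m)\in\Omega^m$ *determines* a class if any two of its models that agree at every node for all $\mu\in\mathbb P$ agree on $\Omega\times\mathbb P$. We denote by $m^*(N,L)$ the least size of a mesh that determines $\mathcal M(N,L)$.

## 3. Theoretical analysis of determining meshes

### 3.1. Optimal number of nodes

**Theorem 3.1 (Determining meshes for meshless LDMs).**

(i) Almost every mesh $X\in\Omega^m$ determines $\mathcal M(N,L)$, provided that
$$m>2(D+2)\big(\log_2(8N(m+1))\big)^L.\tag{3}$$

(ii) Let $r\ge1$ be an integer with $2^rr^{L-1}\le N$. No mesh with at most $Dr^L$ nodes determines $\mathcal M(N,L)$, or even its LDNets of latent dimension one.

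Consequently, for fixed $D$ and $L$,
$$D\le\liminf_{N\to\infty}\frac{m^*(N,L)}{(\log_2N)^L}\le\limsup_{N\to\infty}\frac{m^*(N,L)}{(\log_2N)^L}\le 2D+4 .\tag{4}$$

The exceptional meshes in (i) do not depend on the models. Hence a single random mesh works for the whole class with probability one.

The proof of (i), given in Appendix B, rests on the following mechanism. At a fixed node, nonconstant neurons can cancel only if their preactivations coincide up to sign as functions of $\mu$. On a generic mesh, the first-layer neurons can be ordered so that each coincides with earlier ones at only $O(D\log N)$ nodes. We show that such an ordering passes from one layer to the next, at the cost of a factor of about $\log_2N$. Part (ii) shows that this factor is really lost at every layer.

### 3.2. Shared latent states and single trajectories

The same proof covers two other ways of observing a model. The first allows every type of conditioning in every layer. The second uses a single value of $\mu$.

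**Corollary 3.2 (Other observations).** Under (3), almost every mesh has the following properties for decoders of depth $L$ and width at most $N$.

(i) Suppose that all maps $W^{(l)}$ and $b^{(l)}$ are affine, and that every first-layer preactivation depends on $s$. If two such decoders agree at the nodes for an open set of latent states, they agree on $\mathbb R^d\times\mathbb R^n$.

(ii) Suppose that the layers $l\ge2$ are at most weakly conditioned, that $s(t)$ solves a linear system $\dot s=As+c$, and that every first-layer preactivation depends on $t$. If two such models, possibly with different $n$, $A$, $c$ and initial states, agree at the nodes on an open time interval, they agree at all points and all times.

Part (i) says that the meshless decoder is determined by the mesh-based decoder obtained by sampling it at the nodes.

### 3.3. Off-grid error bounds

**Corollary 3.3 (Off-grid bound without a mesh-size term).** Fix an architecture built from $\tanh$ networks, including the dynamics network. Let $\Theta$ be a compact set of weights whose models $u_\theta$ belong to $\mathcal M(N,L)$, and let $X$ determine this class. There exist $C,\kappa>0$ with the following property. If a field $u_h$ is within $\eta$ of some $u_{\theta'}$, $\theta'\in\Theta$, uniformly on $\Omega\times\mathbb P$, then every $\theta\in\Theta$ satisfies
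$$\sup_{\Omega\times\mathbb P}|u_h-u_\theta|\le\eta+C(\varepsilon_{\rm grid}+\eta)^\kappa,\qquad \varepsilon_{\rm grid}=\max_i\sup_{\mu\in\mathbb P}|(u_h-u_\theta)(x_i;\mu)|.$$

Unlike (1), this bound vanishes on a fixed mesh when the solution is representable and the nodal fit is exact. The constants depend on $X$, on $\Theta$ and on the whole architecture, and we have no estimate of their size.

### 3.4. Comparison with other meshes and architectures

**Proposition 3.4 (Polynomial lower bounds).** Let $N\ge2$.

(a) If $\mathcal G$ contains the affine functions, a uniform Cartesian mesh with $K\ge2$ nodes per side does not determine $\mathcal M(N,L)$ when $K^3\le N$.

(b) If $L\ge2$ and the first layer is not conditioned, no mesh with $m\le N$ is determining.

(c) If $L\ge2$ and the second layer may be purely conditioned, no mesh with $m\le N$ is determining, even with affine hypernetworks and condition 1 of Definition 2.2 in force.

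(d) If the decoder uses $\sin$ in place of $\tanh$, no mesh with $m<N/2$ is determining.

| Decoder | Mesh | Nodes required |
|---|---|---|
| $\mathcal M(N,L)$ | generic or optimal | $\Theta(D(\log N)^L)$ |
| $\mathcal M(N,L)$ | Cartesian | $>N^{d/3}$ |
| First layer not conditioned | any | $>N$ |
| Second layer purely conditioned | any | $>N$ |
| Sine activation | any | $\ge N/2$ |

*Table 1. Number of nodes needed to determine a model.*

## 4. Explicit examples

We call a model *invisible* on $X$ if it vanishes at every node for all $\mu$, but is not identically zero. At the nodes, it agrees with the same model with its output layer set to zero. By analyticity, the two differ on $\Omega\times\mathbb P$, so $X$ is not determining.

Unless stated otherwise, we take $s(\mu)=\tanh\mu_1$, which is produced from $s^0=0$ by a dynamics network with one neuron. It then suffices to find a nonzero decoder that vanishes at the nodes for all $s\in\mathbb R$. Its depth can be increased by applying the activation to the output.

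### 4.1. Nested differences

Write $\Delta_aF(s)=F(s+a)-F(s)$, and set
$$Q(s;a_1,\dots,a_r)=\Delta_{a_1}\cdots\Delta_{a_r}\tanh(s)=\sum_{J\subset\{1,\dots,r\}}(-1)^{r-|J|}\tanh\Big(s+\sum_{j\in J}a_j\Big).$$
The function $Q(\,\cdot\,;a_1,\dots,a_r)$ vanishes identically if and only if some $a_j$ is zero. Indeed, if $a\ne0$, $\Delta_aF=0$ and $F$ has a limit at $+\infty$, then $F$ is constant. The claim follows by induction, since $\tanh$ is not constant and its differences tend to zero.

*Proof of Theorem 3.1(ii).* For any set of at most $Dr^l$ nodes, we construct an invisible LDNet of depth $l$ and width at most $2^rr^{l-1}$.

For $l=1$, split the nodes into $r$ groups of size at most $D$. Since $\dim\mathcal G=D+1$, there is a nonzero $g_j\in\mathcal G$ vanishing on the $j$-th group. The decoder
$$Q(s;g_1(x),\dots,g_r(x))$$
has $2^r$ neurons, all depending on $s$, and it vanishes at every node. By analyticity, there is an $x$ at which no $g_j$ vanishes, so the decoder is nonzero.

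For the induction step, split the nodes into $r$ groups of size at most $Dr^l$, with invisible decoders $G_1,\dots,G_r$. Choose $(x_*,s_*)$ at which none of them vanishes. Then choose a constant $\beta$ such that
$$G(x\,|\,s)=Q\big(\beta;G_1(x\,|\,s),\dots,G_r(x\,|\,s)\big)$$
is nonzero at $(x_*,s_*)$. At every node one of the $G_j$ vanishes, and so does $G$. This decoder runs the $G_j$ in parallel and adds one unconditioned layer of width $2^r$. ∎

### 4.2. Cartesian meshes

*Proof of Proposition 3.4(a).* Some nonconstant affine function $\xi$ takes only the values $0,\dots,K-1$ at the nodes. The decoder $Q(s;\xi,\xi-1,\dots,\xi-K+1)$ is therefore invisible. Its preactivations have the form $s+a\xi-b$, where $0\le a\le K$ and $b$ is a sum of $a$ distinct elements of $\{0,\dots,K-1\}$. After merging equal neurons, its width is at most
$$\sum_{a=0}^K\big(a(K-a)+1\big)=\frac{K^3+5K+6}{6}\le K^3.\qquad∎$$

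### 4.3. Other conditioning schemes and activations

*Proof of Proposition 3.4(b)–(d).* Note that $\gamma_1$ takes an interval of values.

(b) By Lemma A.2, the functions $1$ and $\tanh(j\gamma_1(x))$, $1\le j\le N$, are linearly independent. Since $m\le N$, a nonzero combination $g$ vanishes at the nodes. Then $\tanh(g(x)+s)-\tanh s$ is invisible.

(c) Choose $\beta>\max_{i,i'}|\gamma_1(x_i)-\gamma_1(x_{i'})|$. Put $h_0=1$ and $h_j(x,\tau)=\tanh(\gamma_1(x)+j\beta+\tau)$ for $1\le j\le N$. The matrix $(h_j(x_i,\tau))_{i,j}$ has more columns than rows. By Cramer's rule, it has a nonzero kernel vector $(p_0(\tau),\dots,p_N(\tau))$ whose entries are signed minors or zero. Take
$$s(\mu)=\big(\mu_1,p_0(\mu_1),\dots,p_N(\mu_1)\big),\qquad u(x;\mu)=\tanh\Big(\sum_{j=0}^Np_j(\mu_1)h_j(x,\mu_1)\Big).$$
The second layer reads its weights directly from $s$. The model vanishes at the nodes. It is nonzero because, by Lemma A.2, the functions $h_j(\cdot,\tau)$ are linearly independent for each $\tau$.

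This latent state is elementary. In fact, each $p_j$ is a shallow $\tanh$ network, by repeated use of
$$\tanh A\tanh B=1-\frac{\tanh A-\tanh B}{\tanh(A-B)},$$
where $A-B$ is a nonzero constant by the choice of $\beta$.

(d) Requiring $\sum_{j=1}^Nc_j\sin(j\gamma_1(x)+s)$ to vanish at the nodes for all $s$ imposes $2m<N$ linear conditions on $c$. The summands are linearly independent, so any nonzero solution gives an invisible decoder. ∎

## 5. Conclusions and future perspectives

Order $D(\log N)^L$ nodes are necessary and sufficient to determine a meshless LDM in $\mathcal M(N,L)$. The variation of the latent state thus replaces almost all of the spatial samples suggested by parameter counting. This also gives a new criterion for comparing conditioning mechanisms, since it separates weak from pure conditioning and early from late conditioning.

The result has three limitations. First, it is asymptotic: for the network sizes used in [17], condition (3) asks for more nodes than the meshes there contain. Second, it concerns plain $\tanh$ decoders, whereas the experiments in [17] use ELU activations, skip connections and layer normalization. Third, it gives neither a reconstruction algorithm nor explicit stability constants.

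Two questions remain open. One is the number of nodes needed when later layers are strongly conditioned and the latent dynamics is unknown. The other is the number needed for recovery with a prescribed stability constant.

## Appendix A. Methodological details

### A.1. Linear independence of neurons

**Definition A.1 (Admissible function).** A function $f:\mathbb R\to\mathbb R$ is *admissible* if it extends holomorphically to $\mathbb C\setminus E$, for some closed countable set $E$ disjoint from $\mathbb R$. We denote the set of such functions by $\mathcal A$, and their variable by $\tau$.

The set $\mathbb C\setminus E$ is connected. A real entire function of finitely many admissible functions is admissible. So is $\tanh f$ for $f\in\mathcal A$, as one sees by adding the zeros of $\cosh f$ to $E$. Hence elementary maps preserve admissibility.

We use the local form of Borel's theorem (see [6] and [7, Section 3]):

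> Let $f_1,\dots,f_k$ be holomorphic and zero-free on a punctured disc. If their sum vanishes identically and no proper nonempty subsum does, then every $f_j/f_1$ is meromorphic at the puncture.

**Lemma A.2 (Independence).** Let $z_1,\dots,z_r\in\mathcal A$ be nonconstant, with $z_j\ne\pm z_l$ for $j\ne l$. If $p_0+\sum_jp_j\tanh z_j=0$ with $p_0,\dots,p_r\in\mathbb R[\tau]$, then every $p_j$ is zero.

*Proof.* **Step 1: exponentials.** Let $y_1,\dots,y_k\in\mathcal A$ have nonconstant pairwise differences. We claim that the functions $e^{y_j}$ are linearly independent over $\mathbb R[\tau]$. Otherwise, take a relation $\sum_jq_je^{y_j}=0$ with the fewest terms, and discard the unused $y_j$. At least two terms remain, and we may assume that $y_1=0$.

Let $E$ be the set of points of the Riemann sphere to which some $y_j$ does not extend holomorphically. It is closed and countable, so it is either empty or has an isolated point $a$.

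In the second case, Borel's theorem applies on a small punctured disc around $a$. Indeed, no proper subsum vanishes there, by minimality and the identity theorem. Thus each $e^{y_j}$ is meromorphic at $a$. Its order there is the residue of $dy_j$, which is zero because $y_j$ is single-valued. Hence every $y_j$ extends to $a$, a contradiction.

Therefore $E$ is empty and every $y_j$ is constant, which is again a contradiction.

**Step 2: reduction to affine arguments.** The classes of the $z_j$ in $\mathcal A/\mathbb R$ generate a free abelian group. Choose $y=(y_1,\dots,y_k)\in\mathcal A^k$ representing a basis, and write
$$z_j=\nu_j\cdot y+a_j,\qquad \nu_j\in\mathbb Z^k\setminus\{0\},\quad a_j\in\mathbb R.$$
Multiplying the given relation by $\prod_j(e^{2z_j}+1)$ turns it into $\sum_\nu q_\nu(\tau)e^{2\nu\cdot y}=0$ with polynomials $q_\nu$. These all vanish by Step 1. Consequently,
$$p_0(\tau)+\sum_jp_j(\tau)\tanh(\nu_j\cdot\xi+a_j)=0\qquad\forall\tau\in\mathbb R,\ \xi\in\mathbb R^k.$$

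Fix $\tau$ and put $\xi=\lambda\xi_0$, where $\xi_0$ has rationally independent entries. After changes of sign, the terms are $\tanh(c_j\lambda+a_j)$, with $c_j>0$ and distinct pairs $(c_j,a_j)$. If any of them has a nonzero coefficient, choose such a term with the largest $c_j$. Its pole $\lambda=(\mathrm i\pi/2-a_j)/c_j$ is shared by no other such term, which is impossible. Thus all coefficients vanish. ∎

### A.2. Coincidences on a generic mesh

**Lemma A.3 (Counting coincidences).** For almost every $X\in(\mathbb R^d)^m$, every finite nonempty set $V\subset\mathcal G$ satisfies
$$\sum_{i=1}^m\big(|V|-|\{g(x_i):g\in V\}|\big)\le(D+2)|V|\log_2|V|.\tag{5}$$
In particular:

(a) some $g\in V$ shares its value with another element of $V$ at no more than $2(D+2)\log_2|V|$ nodes;

(b) a nonzero element of $\mathcal G$ vanishes at no more than $2(D+2)$ nodes.

The proof lets the nodes vary and compares Taylor exponents. Its counting is a variant of the heavy–light decomposition of trees [14].

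*Proof.* **Step 1: moving the nodes.** A *pattern* consists of an integer $M$ and equivalence relations $\sim_1,\dots,\sim_m$ on $\{1,\dots,M\}$. For $Y=(y_1,\dots,y_m)$, it defines the linear system
$$g_u(y_i)=g_v(y_i)\quad\text{whenever }u\sim_iv,$$
in the unknowns $g_1,\dots,g_M\in\mathcal G$. The matrix of this system is analytic in $Y$. Call $X$ *generic* if, for every pattern, each minor that is not identically zero is nonzero at $X$. This excludes countably many null sets.

Fix a generic $X$, and consider the pattern of coincidences of $V=\{g_1,\dots,g_M\}$ at its nodes. The matrix has maximal rank at $X$. Choose a nonzero minor $\delta(X)$ of that size, keep the free unknowns fixed, solve for the others by Cramer's rule, and multiply by $\delta(Y)/\delta(X)$. This gives a solution wherever $\delta(Y)\ne0$, and hence everywhere by continuity. It is analytic in $Y$ and equals $(g_1,\dots,g_M)$ at $X$.

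Write its $u$-th component as $\sum_{j=0}^Da_{u,j}(Y)\varphi_j$. Here $\varphi_0,\dots,\varphi_D$ is a basis of $\mathcal G$ whose Taylor series at $0$ have distinct lexicographically least exponents. Such a basis exists by Gaussian elimination.

**Step 2: Taylor exponents.** The exponent of a monomial in $Y$ is a *word* of $m$ letters, each in $\mathbb N^d$. Order letters and words lexicographically, and write $\alpha|_i$ for the prefix of $\alpha$ of length $i$. Let $\operatorname{ord}f$ be the least exponent in the Taylor series of $f$ at $0$. We set $\operatorname{ord}0=\infty$, and regard its prefixes as larger than all others. The quantity
$$\rho(u,v)=\min_j\operatorname{ord}(a_{u,j}-a_{v,j})$$
satisfies $\rho(u,w)\ge\min\{\rho(u,v),\rho(v,w)\}$.

If $u\sim_iv$ and $u\ne v$, then
$$\sum_j(a_{u,j}-a_{v,j})(Y)\,\varphi_j(y_i)=0,$$
and not all terms are zero. The least order must therefore occur twice. Multiplication by $\varphi_j(y_i)$ changes only the $i$-th letter, by a different amount for each $j$. We obtain:

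**(P1)** Two of the words $\operatorname{ord}(a_{u,j}-a_{v,j})$ have the prefix $\rho(u,v)|_{i-1}$ and differ in their $i$-th letter.

Call a word $\alpha$ a *mark* of $u$ if, for some $j$,
$$|\{w:\operatorname{ord}(a_{w,j}-a_{u,j})>\alpha\}|\le\tfrac12|\{w:\operatorname{ord}(a_{w,j}-a_{u,j})\ge\alpha\}|.$$
For fixed $j$, these sets are nested and contain $u$. Thus $u$ has at most $(D+1)\log_2M$ marks. Moreover:

**(P2)** If $\alpha=\operatorname{ord}(a_{u,j}-a_{v,j})$ is finite, it is a mark of $u$ or of $v$. Indeed, their sets on the right coincide, and their sets on the left are disjoint.

**(P3)** If $\rho(u,w)>\alpha$, then $\alpha$ is a mark of $u$ if and only if it is a mark of $w$. Indeed, both sets are the same for $u$ and $w$.

**Step 3: few costly prefixes.** Let $T(u)$ be the tree of prefixes of the marks of $u$. For $\omega\in T(u)$ of length $i$, define
$$K(u,\omega)=\{w:\ \omega\in T(w),\ \rho(u,w)|_i\ge\omega\}.$$
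This set contains $u$. Call a nonroot vertex $\omega$ *costly* if it is not the smallest child of its parent $\omega_0$, or if $|K(u,\omega)|\le\frac12|K(u,\omega_0)|$.

List $T(u)$ in depth-first order, with parents first and children in increasing order. We claim that $K(u,\omega')\subset K(u,\omega)$ whenever $\omega$ precedes $\omega'$. This is immediate if $\omega'$ extends $\omega$. Otherwise, $\omega$ is smaller at the first differing letter. For $w\in K(u,\omega')$, the value $\rho(u,w)$ then exceeds every word with prefix $\omega$, and (P3) gives $w\in K(u,\omega)$.

A smallest child immediately follows its parent in this list, so at most $\log_2M$ smallest children are costly. The number of other children is at most the number of leaves. Hence $T(u)$ has at most $(D+2)\log_2M$ costly vertices.

**Step 4: every coincidence has a cost.** Let $u\sim_iv$ with $u\ne v$. We show that $T(u)$ or $T(v)$ has a costly vertex of length $i$.

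Let $\alpha^-<\alpha^+$ be the words in (P1). Put $\omega^\pm=\alpha^\pm|_i$ and $\omega=\rho(u,v)|_{i-1}$. By (P2), we may assume that $\alpha^+$ is a mark of $u$. If $\omega^-\in T(u)$, then $\omega^+$ is not a smallest child, and we are done.

Otherwise, (P2) shows that $\alpha^-$ is a mark of $v$. The sets $K(u,\omega^+)$ and $K(v,\omega^-)$ both lie in $K(u,\omega)=K(v,\omega)$. They are disjoint: a common element $w$ would have a mark with prefix $\omega^-$, this mark would be smaller than $\rho(u,w)$, and (P3) would give $\omega^-\in T(u)$. So one of the two sets has at most half the size of $K(u,\omega)$, as required.

**Step 5: conclusion.** In each class of $\sim_i$, all members but at most one have a costly vertex of length $i$. Summing over $i$ and using Step 3 gives (5).

A class of size $c\ge2$ has at most $2(c-1)$ members, so (a) follows by averaging over $V$. Statement (b) is (5) for $V=\{0,g\}$. ∎

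## Appendix B. Proofs of the main results

### B.1. Propagation through one layer

Fix a mesh with $m$ nodes. We work with real-analytic functions $f(x,\tau)$ whose *traces* $f_i=f(x_i,\cdot)$ are admissible. A function of $\tau$ is also regarded as a function of $(x,\tau)$.

**Definition B.1 (Thin sets and flags).** Let $V$ be a finite set of such functions. A node $i$ is *exceptional* for $z$ in $V$ if $z_i$ is constant, or if $z_i=z'_i$ for some $z'\in V\setminus\{z\}$. The set $V$ is *$k$-thin* if every nonempty $V'\subset V$ has an element with at most $k$ exceptional nodes in $V'$.

A *$k$-flag* of a real vector space $S$ of such functions is a chain of subspaces
$$\mathbb R=S_0\subset S_1\subset\dots\subset S_J=S,$$
together with sets $B_1,\dots,B_J$ of at most $k$ nodes each, such that
$$f\in S_j\setminus S_{j-1}\ \text{ and }\ f_i\text{ constant}\quad\Longrightarrow\quad i\in B_j .$$

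The next two lemmas treat the two halves of a layer. The activation turns a thin set into a flag at no cost. The following affine map turns the flag into a thin set at a logarithmic cost.

**Lemma B.2 (Activation).** Let $V=-V$ be a $k$-thin set of nonconstant functions that contains every nonconstant trace of its elements. Then
$$S(V)=\mathcal A+\sum_{z\in V}\mathbb R[\tau]\tanh z$$
has a $k$-flag.

*Proof.* Repeatedly remove from $V$ an element with at most $k$ exceptional nodes, together with its negative. Reversing the order, we obtain $V=\{\pm z^1,\dots,\pm z^r\}$, where $z^j$ has a set $B_j$ of at most $k$ exceptional nodes in $\{\pm z^1,\dots,\pm z^j\}$. Consider the chain
$$\mathbb R\subset U_0\subset\dots\subset U_r\subset S(V),\qquad U_j=\mathbb R[\tau]+\sum_{l\le j}\mathbb R[\tau]\tanh z^l .$$

The first inclusion needs no exceptional nodes, since a nonconstant polynomial has no constant trace.

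Next, let $f=p_0+\sum_{l\le j}p_l\tanh z^l$ lie in $U_j\setminus U_{j-1}$, so that $p_j\ne0$. Let $i\notin B_j$. In the trace $f_i$, absorb the terms with constant argument into $p_0$, and merge the terms whose arguments agree up to sign. The $j$-th term is unaffected. By Lemma A.2, $f_i$ is not constant.

For the last inclusion, note that $U_r$ contains the traces of its elements, by the hypothesis on $V$. Let $f=g+b$ with $g\in U_r$ and $b\in\mathcal A$. If $f_i$ equals a constant $c$, then $b=c-g_i\in U_r$, and hence $f\in U_r$. So this inclusion needs no exceptional nodes either. ∎

The last inclusion is what allows weak conditioning of the later layers on an unknown latent state. The next proof adapts the halving argument familiar from witness sets [9].

**Lemma B.3 (Affine map).** If $S$ has a $k$-flag, then every set of at most $M$ nonconstant elements of $S$ is $k(1+\log_2M)$-thin.

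*Proof.* We first show, by induction on $|V'|$, that every finite nonempty $V'\subset S$ has an element $z$ sharing its trace with another element at no more than $k\log_2|V'|$ nodes.

Let $j$ be minimal such that $V'$ lies in one coset of $S_j$. If $j=0$, distinct elements differ by nonzero constants, and no trace is shared. Otherwise, $V'$ meets at least two cosets of $S_{j-1}$. Let $V''$ be the smallest of the resulting parts, so that $|V''|\le|V'|/2$, and choose $z\in V''$ by induction. For $z'\in V'\setminus V''$ we have $z-z'\in S_j\setminus S_{j-1}$, so $z_i=z_i'$ forces $i\in B_j$. The total number of nodes is at most
$$k\log_2|V''|+k\le k\log_2|V'|.$$

Finally, a nonconstant $z\in S$ lies in some $S_j\setminus S_{j-1}$, and therefore has at most $k$ constant traces. ∎

### B.2. Proof of the determination results

**Proposition B.4 (One-parameter families).** Let $X$ satisfy Lemma A.3, and assume (3). Consider two networks of the form (2), of depth $L$ and width at most $N$, whose coefficients are functions of $\tau\in\mathbb R$. Suppose that:

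- the entries of $W^{(1)}$ and of all the biases are admissible;
- the entries of $W^{(l)}$, $l\ge2$, are polynomials;
- no first-layer preactivation is independent of $\tau$.

If the two outputs agree at every node for all $\tau$, they agree on $\mathbb R^d\times\mathbb R$.

*Proof.* **Step 1: the sets of preactivations.** Let $V_l$ consist of the nonconstant functions among $\pm z$ and $\pm z_i$, where $1\le i\le m$ and $z$ ranges over the layer-$l$ preactivations of both networks. This set is symmetric and contains the nonconstant traces of its elements. Moreover, $|V_l|\le4N(m+1)$. Put
$$\Lambda=1+\log_2(4N(m+1))=\log_2(8N(m+1)).$$

**Step 2: the first layer.** For $z\in V_1$, we have $z(\cdot,\tau)\in\mathcal G$ for every $\tau$. By analyticity, there is a $\tau_*$ for which the functions $z(\cdot,\tau_*)$, $z\in V_1$, are distinct. Equal traces give equal values at $\tau_*$. By Lemma A.3(a), every nonempty subset of $V_1$ therefore has an element that shares its trace within the subset at no more than $2(D+2)(\Lambda-1)$ nodes.

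Each $z\in V_1$ depends on $\tau$, so some difference $z(\cdot,\tau_1)-z(\cdot,\tau_2)$ is a nonzero element of $\mathcal G$. By Lemma A.3(b), at most $2(D+2)$ traces of $z$ are constant. Hence $V_1$ is $2(D+2)\Lambda$-thin.

**Step 3: the later layers.** The hypotheses on the coefficients give $V_{l+1}\subset S(V_l)$. If $V_l$ is $k$-thin, then $S(V_l)$ has a $k$-flag by Lemma B.2, and $V_{l+1}$ is $k\Lambda$-thin by Lemma B.3. By induction, $S(V_L)$ has a $k$-flag with
$$k=2(D+2)\Lambda^L<m.$$

**Step 4: the output.** The difference $f$ of the two outputs lies in $S(V_L)$, and all its $m$ traces vanish. A nonconstant element of $S(V_L)$ has at most $k<m$ constant traces. Thus $f$ is constant, and hence zero. ∎

*Proof of Theorem 3.1(i) and of (4).* Let two models in $\mathcal M(N,L)$ agree at the nodes for $\mu\in\mathbb P$. By analyticity, they do so for all $\mu\in\mathbb R^{d_\mu}$.

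For almost every pair $(\mu',\mu'')$, every first-layer preactivation $z$ satisfies $z(\cdot\,;\mu')\ne z(\cdot\,;\mu'')$. Restrict both models to the line $\mu=\mu'+\tau(\mu''-\mu')$. All coefficients are elementary functions of $\tau$, hence admissible, and $W^{(l)}$ is constant for $l\ge2$. Proposition B.4 shows that the models agree at $\mu'$ for every $x$. By continuity, they agree everywhere.

For fixed $\epsilon>0$ and large $N$, condition (3) holds with $m=\lceil(2D+4+\epsilon)(\log_2N)^L\rceil$. Part (ii) applies with
$$r=\lfloor\log_2N-(L-1)\log_2\log_2N\rfloor=(1-o(1))\log_2N.$$
Together these give (4). ∎

*Proof of Corollary 3.2.* For (i), repeat the previous argument along lines in the latent space. On each line, all coefficients are affine in $\tau$, so Proposition B.4 applies.

For (ii), take $\tau=t$. Solutions of $\dot s=As+c$ are entire, so all coefficients are admissible, and $W^{(l)}$ is constant for $l\ge2$. Nodal agreement extends to all times by analyticity, and Proposition B.4 applies. ∎

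### B.3. Proof of the off-grid bound

We use the Łojasiewicz inequality [2, Theorem 6.4]:

> Let $F$ and $G$ be real analytic near a compact semianalytic set $Z$. If $G$ vanishes at every zero of $F$ in $Z$, then $|G|\le C|F|^a$ on $Z$ for some $C,a>0$.

*Proof of Corollary 3.3.* Condition 1 of Definition 2.2 is open in the weights. We may therefore enlarge $\Theta$ to a finite union of closed balls on which it still holds. Let $Z$ be the product of $\Theta^2$ with a closed ball containing $\Omega\times\mathbb P$, and define the analytic functions
$$G=u_\theta(x;\mu)-u_{\theta'}(x;\mu),\qquad F=\sum_{i=1}^m\int_{\mathbb P}\big(u_\theta(x_i;\nu)-u_{\theta'}(x_i;\nu)\big)^2\,d\nu .$$
If $F=0$, the two models agree at the nodes on the interior of $\mathbb P$, and hence on $\mathbb P$. Since $X$ is determining, analyticity gives $G=0$. The Łojasiewicz inequality then yields, with $\kappa=2a$,
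$$\sup_{\Omega\times\mathbb P}|u_\theta-u_{\theta'}|\le C\Big(\max_i\sup_{\mu\in\mathbb P}|(u_\theta-u_{\theta'})(x_i;\mu)|\Big)^\kappa .$$
The quantity in parentheses is at most $\varepsilon_{\rm grid}+\eta$, and the triangle inequality concludes the proof. ∎
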